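\documentclass{article}
\usepackage{amssymb,amsmath}

\newtheorem{defn}{\textbf{Definition}}
\newtheorem{assum}{\textbf{Assumption}}
\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{lem}{\textbf{Lemma}}

\def\qed{\hfill \mbox{\rule[0pt]{1.5ex}{1.5ex}}}
\title{A short proof of the small-gain criterion for 2-contraction of large scale interconnected systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Angeli, Martini, Innocenti and Tesi gave a small-gain criterion for $2$-contraction of a network of nonlinear systems. It applies when the second additive compound of the Jacobian is bounded and each of its channels has a finite $L_2$ gain, and it is expressed through the squares of these gains, multiplied by the numbers of incoming channels. This note gives a short, self-contained proof under the same assumptions. The Cauchy--Schwarz inequality, applied to one eigenvector, shows that the criterion implies the classical spectral radius condition on the plain matrix of gains. The dynamics can then be estimated by the triangle inequality. The proof gives an explicit exponential rate, which holds under the classical condition alone. Three coupled Thomas' systems, with gain bounds computed by hand, show that the latter condition can hold when the former fails.
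\end{abstract}

\section{Introduction}
Contraction of distances along the flow of a nonlinear system excludes multiple equilibria, and is therefore too much to ask of many networks. Contraction of areas, or $2$-contraction, is compatible with multistability and can still be used to rule out oscillations. The idea goes back to Muldowney \cite{muldowney} and is now part of $k$-contraction theory \cite{kcontraction}. It amounts to exponential stability of the linear equation generated by the second additive compound of the Jacobian.

For a system of dimension $n$ this equation has dimension $\binom n2$, which has motivated conditions that can be checked module by module. Series connections are treated in \cite{series}. Feedback connections of two systems are treated in \cite{two} by Linear Matrix Inequalities, and in \cite{obm} by hierarchical norms and a $3\times3$ Metzler matrix. For any number of subsystems, Angeli, Martini, Innocenti and Tesi \cite{source} split the compound equation into blocks and attach an $L_2$ gain to each channel between two blocks. The squared gains, rescaled by the numbers of incoming channels, form three matrices $\Delta$, $\Upsilon$, $\Gamma$. Their main theorem states that, for bounded coefficients and finite gains, $\rho(\Upsilon\Delta+\Gamma)<1$ implies exponential $2$-contraction.

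The proof in \cite{source}, which is the only one we know of, works with squared norms of signals. These are not subadditive. The proof therefore introduces families of multi-input gains and proves a rescaling lemma for them, assembles the resulting inequalities in an augmented matrix, and compares the spectral radius of that matrix with $\rho(\Upsilon\Delta+\Gamma)$ by constructing positive test vectors. It ends with boundedness and convergence of the solutions, without deriving a rate.

In this note the norms are left unsquared, so that channels combine by the triangle inequality and the relevant object is the plain matrix $K$ of the gains. The key observation is the implication
\[
\rho(\Upsilon\Delta+\Gamma)<1\quad\Longrightarrow\quad\rho(K)<1,
\]
which follows by squaring the eigenvalue equation of $K$. Multi-input gains, the rescaling lemma and the characterisation of Schur matrices by positive vectors are no longer needed. All blocks are estimated in the same way, and the Kronecker formulas for the channels play no role. Under the assumptions of \cite{source} we obtain an explicit exponential estimate, and we obtain it whenever $\rho(K)<1$.

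The other ingredients are known, and are proved here for completeness. The block decomposition is that of \cite{two,source}. Bounding truncated norms through a non-negative gain matrix is the classical input-output method for large-scale systems \cite[Chapter~6]{vidyasagar}; it is used for squared norms in \cite{source}, and has extensions in \cite{drw,om}. The passage from square integrability to exponential decay is the finite-dimensional case of Datko's theorem \cite{datko}, for which we use the standard Lyapunov argument.

Sections \ref{sec:blocks} and \ref{sec:gains} define the channels and their gains. Section \ref{sec:main} states the theorem and proves the implication above, and Section \ref{sec:proof} completes the proof. Section \ref{sec:example} compares the two conditions on an example, and Section \ref{sec:concl} concludes.

\section*{Notation}
\begin{itemize}
\setlength{\itemsep}{0pt}\setlength{\parskip}{0pt}
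\item $|\cdot|$, $\|\cdot\|$: Euclidean norm and induced matrix norm;
\item $\|y\|_T=\bigl(\int_0^T|y(t)|^2dt\bigr)^{1/2}$: $L_2$ norm of a signal on $[0,T]$;
\item $\rho(A)$, $A^{[2]}$: spectral radius and second additive compound of $A$;
\item $A\oplus B=A\otimes I+I\otimes B$: Kronecker sum;
\item $v\le w$, $v<w$: componentwise inequalities;
\item $\mathrm{vec}(X)$: column of the entries of $X$, listed row by row;
\item $\vec X$: column of the entries above the diagonal of a skew-symmetric $X$, listed row by row.
\end{itemize}

\section{A block form of the second additive compound equation}
\label{sec:blocks}
Let $n=n_1+\dots+n_N$ with $N\ge2$, and split $A\in\mathbb R^{n\times n}$ into blocks $A_{ij}\in\mathbb R^{n_i\times n_j}$. We study
\begin{equation}
\label{compound}
\dot\delta^{(2)}(t)=A(t)^{[2]}\,\delta^{(2)}(t).
\end{equation}
The compound is defined by $A^{[2]}(u\wedge v)=Au\wedge v+u\wedge Av$, where $u\wedge v=\overrightarrow{uv^T-vu^T}$ is the vector of $2\times2$ minors of $[u,v]$. The matrices $uv^T-vu^T$ span the skew-symmetric matrices, so $A^{[2]}\vec X=\overrightarrow{AX+XA^T}$ for every skew-symmetric $X$. Writing $\delta^{(2)}=\vec X$ and splitting $X$ like $A$ turns (\ref{compound}) into
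\begin{equation}
\label{blockproduct}
\dot X_{ij}=\sum_{k=1}^N\bigl(A_{ik}X_{kj}+X_{ik}A_{jk}^T\bigr),\qquad X_{ji}=-X_{ij}^T .
\end{equation}

Put $z_{ii}=\vec X_{ii}$ and, for $i<j$, $z_{ij}=\mathrm{vec}(X_{ij})$. We denote the labels of these blocks by $\alpha,\beta$, and regard $ij$ and $ji$ as the same label. The stacked vector $z=(z_\alpha)$ is a fixed permutation of $\delta^{(2)}$. Hence $|z|=|\delta^{(2)}|$ and
\begin{equation}
\label{blocks}
\dot z_\alpha=F_{\alpha\alpha}(t)z_\alpha+\sum_{\beta\ne\alpha}F_{\alpha\beta}(t)z_\beta ,
\end{equation}
where the $F_{\alpha\beta}$ are submatrices of $A^{[2]}$. If $n_i=1$, then $z_{ii}$ has no components and the corresponding empty matrices count as zero.

Table \ref{tab} sorts the terms of (\ref{blockproduct}) by the block $z_\beta$ on which they depend. In each row, $F_{\alpha\beta}$ is the matrix of the displayed linear map, and this is the matrix that \cite{source} calls by the name in the fourth column.\footnote{Formulas (14)--(16) of \cite{source} spell out these maps by substituting $X_{lk}=-X_{kl}^T$ for $l>k$ and using $\mathrm{vec}(PUW^T)=(P\otimes W)\mathrm{vec}(U)$. In the formula for $B_{ik}$ with $k<i$, the matrix that transposes the $n_k\times n_i$ block $X_{ki}$ should be read as $Q_{n_k,n_i}$; its subscripts are interchanged in print.} All other $F_{\alpha\beta}$ vanish. In particular, there is no direct coupling between $z_{ii}$ and $z_{kk}$ for $i\neq k$.

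\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ccccc}
\hline
$\alpha$ & $\beta$ & terms of (\ref{blockproduct}) & $F_{\alpha\beta}$ in \cite{source} & gain in \cite{source}\\
\hline
$ii$ & $ii$ & $A_{ii}X_{ii}+X_{ii}A_{ii}^T$ & $A_{ii}^{[2]}$ & \\
$ii$ & $ik$ & $A_{ik}X_{ki}+X_{ik}A_{ik}^T$ & $B_{ik}$ & $\delta^i_k$\\
\hline
$ij$ & $ij$ & $A_{ii}X_{ij}+X_{ij}A_{jj}^T$ & $A_{ii}\oplus A_{jj}$ & \\
$ij$ & $ii$ & $X_{ii}A_{ji}^T$ & $G^1_{ij}$ & $\eta^1_{ij}$\\
$ij$ & $jj$ & $A_{ij}X_{jj}$ & $G^2_{ij}$ & $\eta^2_{ij}$\\
$ij$ & $kj$ & $A_{ik}X_{kj}$ & $H^{ij}_{kj}$ & $\gamma^{ij}_{kj}$\\
$ij$ & $ki$ & $X_{ik}A_{jk}^T$ & $H^{ij}_{ki}$ & $\gamma^{ij}_{ki}$\\
\hline
\end{tabular}
\caption{The blocks of $A^{[2]}$. In the upper part $k\ne i$; in the lower part $i<j$ and $k\notin\{i,j\}$. The listed pairs with $\beta\ne\alpha$ are called \emph{channels}.}
\label{tab}
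\end{table}

\section{$L_2$ gains of individual channels}
\label{sec:gains}
Fix a set $\Omega\subset\mathbb R^{n\times n}$, typically one containing the Jacobians of a nonlinear system on a forward invariant region. Call $A(\cdot)$ \emph{admissible} if it is a continuous function from $[0,\infty)$ to $\Omega$.

\begin{defn}
\label{def:gain}
A number $g\ge0$ is an upper bound to the $L_2$ gain of the channel $(\alpha,\beta)$ if, for some $M>0$, all solutions of
\begin{equation}
\label{channel}
\dot y=F_{\alpha\alpha}(t)y+F_{\alpha\beta}(t)u,
\end{equation}
with $A(\cdot)$ admissible and $u$ square integrable, satisfy
\[
\int_0^\infty|y(t)|^2dt\le g^2\int_0^\infty|u(t)|^2dt+M|y(0)|^2 .
\]
\end{defn}

This is Definition 1 of \cite{source}, which also requires bounded coefficients. The existence of the gains used there thus provides the following.

\begin{assum}
\label{ass}
There is $a>0$ with $\|A^{[2]}\|\le a$ for all $A\in\Omega$, and every channel admits an upper bound to its $L_2$ gain.
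\end{assum}

Set $g_{\alpha\beta}=0$ if $\alpha=\beta$ or if $F_{\alpha\beta}$ vanishes on $\Omega$. Otherwise let $g_{\alpha\beta}$ be any upper bound to the gain of the channel, or the infimum of all such bounds. There is then $c>0$ such that, for all $\alpha\ne\beta$ and $T>0$, the solutions of (\ref{channel}) satisfy
\begin{equation}
\label{twobounds}
\|y\|_T\le c\,|y(0)|\ \ \text{if } u=0,\qquad
\|y\|_T\le g_{\alpha\beta}\|u\|_T\ \ \text{if } y(0)=0 .
\end{equation}
For the first bound, choose one constant $M$ per channel and let $c^2$ be the largest; every $\alpha$ has a channel in Table \ref{tab} because $N\ge2$. For the second, switch the input off after time $T$, which does not change $y$ on $[0,T]$. This bound does not involve $M$, so it passes to the infimum.

\section{The modular small gain condition}
\label{sec:main}
Let $R_\alpha$ be the number of labels $\beta\ne\alpha$ for which $F_{\alpha\beta}$ is not identically zero on $\Omega$. List the labels $11,\dots,NN$ first and the labels $ij$, $i<j$, after them, and define
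\begin{equation}
\label{matrices}
K=\bigl[g_{\alpha\beta}\bigr],\qquad
\begin{bmatrix}0&\Delta\\ \Upsilon&\Gamma\end{bmatrix}=\bigl[R_\alpha\, g_{\alpha\beta}^2\bigr].
\end{equation}
The upper left $N\times N$ block is zero by Table \ref{tab}. With the names in the last column of the table, $\Delta$, $\Upsilon$ and $\Gamma$ are, entry by entry, the gain matrices of \cite[Section 4]{source}, where $R_{ii}$ is written $R_i$. The following statement contains Theorem 1 of \cite{source}; the explicit constants and the last sentence are additions.

\begin{thm}
\label{thm}
Let $f:\mathbb R^n\to\mathbb R^n$ be of class $\mathcal C^1$, with Jacobian $J$ partitioned as in Section \ref{sec:blocks}. Suppose that Assumption \ref{ass} holds and that
\begin{equation}
\label{sg}
\rho(\Upsilon\Delta+\Gamma)<1 .
\end{equation}
Then $\dot\delta^{(2)}=J(x(t))^{[2]}\delta^{(2)}$ is exponentially contracting. Precisely, along any solution of $\dot x=f(x)$ such that $J(x(\cdot))$ lies in $\Omega$ on $[s,t]$,
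\begin{equation}
\label{estimate}
|\delta^{(2)}(t)|\le\sqrt{2a}\;C\,e^{-(t-s)/(2C^2)}\,|\delta^{(2)}(s)|,
\qquad C=c\,\|(I-K)^{-1}\| .
\end{equation}
The same conclusion holds if (\ref{sg}) is replaced by $\rho(K)<1$.
\end{thm}

Condition (\ref{sg}) enters the proof only through the next Lemma.

\begin{lem}
\label{lem}
Condition (\ref{sg}) implies $\rho(K)<1$.
\end{lem}
\emph{Proof.}
Let $Kw=\lambda w$, with $w$ complex and $|\lambda|\ge1$. Row $\alpha$ of $K$ has at most $R_\alpha$ nonzero entries, so by the Cauchy--Schwarz inequality
\[
|w_\alpha|^2\le\Bigl|\sum_\beta g_{\alpha\beta}w_\beta\Bigr|^2\le\sum_\beta R_\alpha\, g_{\alpha\beta}^2\,|w_\beta|^2 .
\]
For $p=(|w_{ii}|^2)_i$ and $q=(|w_{ij}|^2)_{i<j}$ this reads $p\le\Delta q$ and $q\le\Upsilon p+\Gamma q$. All matrices are non-negative, so we may substitute and iterate:
\[
0\le q\le(\Upsilon\Delta+\Gamma)q\le\dots\le(\Upsilon\Delta+\Gamma)^mq\longrightarrow0 .
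\]
Thus $q=0$, hence $p=0$ and $w=0$, and $\lambda$ is not an eigenvalue. \qed

\section{Proof of the main result}
\label{sec:proof}
By Lemma \ref{lem} it is enough to assume $\rho(K)<1$. Shifting time and continuing $A(\cdot)=J(x(\cdot))$ as a constant after the end of the interval, we may take $s=0$ and $A(\cdot)$ admissible. Let $z$ solve (\ref{blocks}).

Fix $T>0$ and form the vectors with entries $v_\alpha=\|z_\alpha\|_T<\infty$ and $r_\alpha=|z_\alpha(0)|$. By linearity, $z_\alpha$ is the sum of its free response and of its responses, from zero initial state, to the separate inputs $z_\beta$. The triangle inequality and (\ref{twobounds}) give
\[
v\le c\,r+Kv .
\]
Since $(I-K)^{-1}=\sum_{m\ge0}K^m$ is non-negative, $0\le v\le c\,(I-K)^{-1}r$. Taking Euclidean norms, $\|z\|_T\le C|z(0)|$.

This holds for every $T$, and from every starting time, because forward shifts of $A(\cdot)$ are admissible. It yields the right-hand inequality in
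\begin{equation}
\label{tail}
\frac{|z(t)|^2}{2a}\;\le\; V(t):=\int_t^\infty|z(\tau)|^2d\tau\;\le\; C^2|z(t)|^2 .
\end{equation}
The left-hand one holds because $|\dot z|\le a|z|$ implies $|z(\tau)|\ge e^{-a(\tau-t)}|z(t)|$ for $\tau\ge t$. Now $\dot V=-|z|^2\le-V/C^2$, and therefore
\[
|z(t)|^2\le2a\,V(t)\le2a\,e^{-t/C^2}V(0)\le2a\,C^2e^{-t/C^2}|z(0)|^2 .
\]
This is (\ref{estimate}). \qed

\section{Case study: three coupled Thomas' systems}
\label{sec:example}
The proof is complete; this section only shows that Lemma \ref{lem} has no converse. Take the network of \cite[Section 6]{source},
\[
\dot x_{i,1}=-b_ix_{i,1}+\sin x_{i,2}-d\,x_{i+1,1},\qquad
\begin{aligned}
\dot x_{i,2}&=-b_ix_{i,2}+\sin x_{i,3},\\
\dot x_{i,3}&=-b_ix_{i,3}+\sin x_{i,1},
\end{aligned}
\]
with $i=1,2,3$ read cyclically. Choose $b_1=4/5$, $b_2=b_3=2$, $|d|=3/5$ and $\Omega=J(\mathbb R^9)$.

Here $A_{ii}=-b_iI+E_i$. Both $E_i$ and $E_i^{[2]}$ have at most one nonzero entry in each row and column, of modulus at most one, so their norms are at most one. Hence $y^TF_{\alpha\alpha}y\le-\ell_\alpha|y|^2$, with $\ell_{ii}=2b_i-1$ and $\ell_{ij}=b_i+b_j-2$. The only couplings are $A_{12}=A_{23}=A_{31}=\mathrm{diag}(-d,0,0)$. Each nonzero channel matrix thus sends distinct entries of $z_\beta$, multiplied by $\pm d$, to distinct positions, and has norm $|d|$. Along (\ref{channel}),
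\[
\frac{\mathrm d}{\mathrm dt}|y|^2\le-2\ell_\alpha|y|^2+2|d|\,|y|\,|u|\le-\ell_\alpha|y|^2+\frac{d^2}{\ell_\alpha}|u|^2 .
\]
By integration, $|d|/\ell_\alpha$ is an upper bound to the gain, with $M=1/\ell_\alpha$. In the order $11,22,33,12,13,23$, Table \ref{tab} gives
\[
K=\begin{bmatrix}
0&0&0&1&0&0\\
0&0&0&0&0&1/5\\
0&0&0&0&1/5&0\\
0&3/4&0&0&3/4&0\\
3/4&0&0&0&0&3/4\\
0&0&3/10&3/10&0&0
\end{bmatrix}.
\]
For $w=[21,2,5,20,22,8]^T$ we have $Kw=[20,1.6,4.4,18,21.75,7.5]^T<w$. So $\rho(K)<1$, and by Theorem \ref{thm} the network is exponentially $2$-contracting on all of $\mathbb R^9$.

On the other hand, $R_{11}=1$ and $R_{12}=R_{13}=2$. The entries $(12,13)$ and $(13,12)$ of the non-negative matrix $\Upsilon\Delta+\Gamma$ both equal $9/8$, so its spectral radius is at least $9/8$ and (\ref{sg}) fails. This compares the two tests on the same upper bounds, which are not claimed to be optimal.

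\section{Conclusion and final remarks}
\label{sec:concl}
For bounded coefficients and finite channel gains, the criterion of \cite{source} is a special case of the classical small-gain condition $\rho(K)<1$ for the blocks of the second additive compound. Recognising this shortens the proof and leads directly to the estimate (\ref{estimate}). The matrix $K$ is built from the same single-channel gains as $\Delta$, $\Upsilon$ and $\Gamma$. Testing $\rho(K)<1$ therefore requires no further gain computations, and it succeeds whenever (\ref{sg}) does.

\begin{thebibliography}{10}
\bibitem{two}
D.~Angeli, D.~Martini, G.~Innocenti and A.~Tesi.
A small-gain theorem for 2-contraction of nonlinear interconnected systems.
arXiv:2305.03211, 2023.

\bibitem{source}
D.~Angeli, D.~Martini, G.~Innocenti and A.~Tesi.
A small-gain criterion for 2-contraction of large scale interconnected systems.
arXiv:2411.09550, 2024.

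\bibitem{drw}
S.~Dashkovskiy, B.~S.~R\"uffer and F.~R.~Wirth.
An ISS small gain theorem for general networks.
\emph{Mathematics of Control, Signals, and Systems}, 19:93--122, 2007.

\bibitem{datko}
R.~Datko.
Uniform asymptotic stability of evolutionary processes in a Banach space.
\emph{SIAM Journal on Mathematical Analysis}, 3:428--445, 1972.

\bibitem{muldowney}
J.~S.~Muldowney.
Compound matrices and ordinary differential equations.
\emph{Rocky Mountain Journal of Mathematics}, 20:857--872, 1990.

\bibitem{obm}
R.~Ofir, F.~Bullo and M.~Margaliot.
A sufficient condition for 2-contraction of a feedback interconnection.
arXiv:2408.12790, 2024.

\bibitem{om}
R.~Ofir and M.~Margaliot.
A networked small-gain theorem based on discrete-time diagonal stability.
arXiv:2411.03380, 2024.

\bibitem{series}
R.~Ofir, M.~Margaliot, Y.~Levron and J.-J.~Slotine.
A sufficient condition for $k$-contraction of the series connection of two systems.
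arXiv:2105.07678, 2021.

\bibitem{vidyasagar}
M.~Vidyasagar.
\emph{Input-Output Analysis of Large-Scale Interconnected Systems: Decomposition, Well-Posedness and Stability}.
Springer, 1981.

\bibitem{kcontraction}
C.~Wu, I.~Kanevskiy and M.~Margaliot.
$k$-contraction: Theory and applications.
\emph{Automatica}, 136:110048, 2022.
\end{thebibliography}

\end{document}
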